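\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\mc}{\mathcal}
\newcommand{\td}{\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\bx}{\mathbf x}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bz}{\mathbf z}
\newcommand{\bth}{\boldsymbol\theta}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bC}{\mathbf C}
\newcommand{\bF}{\mathbf F}
\newcommand{\bK}{\mathbf K}
\newcommand{\bP}{\mathbf P}
\newcommand{\ediamond}{\mbox{}\hfill$\Diamond$}

\begin{document}
\begin{frontmatter}

\title{Global Recurrence and Self-Tuning of Linear-Quadratic Optimal Dual Control with Discounted Cost and Full-Support Noise}
\author{Claude}
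\date{Autonomous unpublished manuscript}

\begin{abstract}
We study discrete-time linear systems with unknown matrices and measured state, whose inputs minimize a discounted quadratic cost averaged over a prior. The prior is any distribution on a compact set of stabilizable plants, the weights are positive definite, and the noise is i.i.d.\ with zero mean, finite fourth moment and full support. For every discount factor, the following holds almost surely. The state is globally recurrent whenever the discounted regulator of the true plant is stabilizing. If moreover the state matrix is invertible, the posterior concentrates at the true plant and the long-run average cost equals that of this regulator, so discounting does not cause incomplete learning. If the state matrix is invertible and the regulator is not stabilizing, the average cost is infinite. Examples show that learning can fail when the noise is bounded or the state matrix is singular.
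\end{abstract}

\end{frontmatter}

\section{Introduction}
Discounted costs are the standard criterion of dynamic programming and reinforcement learning. Whether their minimizers stabilize the plant is therefore a basic question for the use of these methods in control. \cite{postoyan} answered it for deterministic nonlinear systems under cost-controllability and detectability conditions, and \cite{granzotto} treated the stochastic linear-quadratic (LQ) problem. \cite{moldenhauer} then reached general nonlinear stochastic systems, for which they proved semi-global practical recurrence as the discount factor tends to one.

These works pose the optimal control problem for a known plant. Here we consider the optimal controller for an unknown linear plant, described by a prior. This is the \emph{dual controller} of \cite{feldbaum}, whose inputs both regulate the state and gather information. It solves a stochastic optimal control problem in which the posterior is part of the state. However, \cite{moldenhauer} require differences of optimal values to stay bounded as the discount factor tends to one. This fails as soon as two candidate plants have different optimal average costs. We ask when the dual controller is stabilizing, and whether it learns the plant.

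There are good reasons to expect that it does not learn. Under discounting, the benefit of an experiment is limited, and an optimal decision maker can stop experimenting and use a wrong action forever. This \emph{incomplete learning} is well established for bandits and regression models \citep{rothschild,easley,kiefer}; see \cite{elgamal} for positive results under identifiability conditions. Its counterpart in control is the closed-loop identification problem \citep{borkar,kumar}: a feedback $u=Kx$ cannot distinguish plants with the same matrix $A+BK$. Adaptive LQ algorithms therefore add a bias, randomization or excitation \citep{campi,faradonbeh,lu,liu}. They do not minimize the Bayesian discounted cost.

Less is known about Bayes-optimal controllers themselves. \cite{astrom} computed one for an integrator with unknown gain, and \cite{carruth} studied a scalar finite-horizon problem. \cite{hijab} considered an undiscounted problem with finitely many models, where finite cost implies stability. \cite{wang} developed discounted dynamic programming for a linear-Gaussian regression model. To our knowledge, the long-run behaviour of the discounted LQ dual controller has not been determined.

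We determine it for any prior on a compact set of stabilizable plants, positive definite weights, and i.i.d.\ zero-mean noise with finite fourth moment and full support. The dimensions, the initial state and the discount factor are arbitrary. Let $K$ be the discounted LQ gain of the true plant $(A,B)$. Almost surely, if $A+BK$ is Schur, then the state visits every nonempty open set infinitely often. If in addition $A$ is invertible, as it is for sampled linear differential equations, then the controller identifies $(A,B)$ and is \emph{self-tuning}: its input approaches $Kx$ and its average cost is that of $K$. For invertible $A$, the average cost is finite if and only if $A+BK$ is Schur. Ignorance of such a plant thus does not change the set of stabilizing discount factors. Recurrence and identification also hold for near-optimal controllers whose cost gap is subquadratic in the state.

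The proof rests on a scaling argument. At a state of size $r$, costs are of order $r^2$, while the noise stays of order one. For large $r$, perturbing a fixed number of inputs by $\varepsilon r$ reveals the relevant part of the plant at a cost of order $\varepsilon r^2$. An optimal controller cannot decline such an experiment if it has anything to gain. On the other hand, the posterior is a martingale and eventually hardly moves. The two facts are compatible only if, along motions that start from large states, there is eventually nothing left to gain. This yields recurrence, after which the noise produces large states in every direction.

Several ingredients are borrowed. Martingale convergence of the posterior is a classical tool \citep{sternby,easley}. Nearly free experiments appear for noise-free problems in \cite{aghion}, and identification by large inputs in \cite{chen}. Rare extreme observations also prevent incomplete learning in the social learning model of \cite{smith}. Finally, we use the lemma of \cite{willems} in the form of \cite{yu}, and an algebraic observation of \cite{polderman}. We prove the versions of these last two that we need.

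Section \ref{s:notation} fixes notation and Section \ref{s:problem} formulates the problem. Section \ref{s:main} gives the assumptions and the main results. Section \ref{s:incomplete} shows that neither full support nor invertibility can be omitted from the learning statement, and Section \ref{s:conclusion} lists open questions. All proofs are in the appendix.

\section{Notation and basic definitions}\label{s:notation}
We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $|x|_M^2:=x^\top Mx$ for $M\succeq0$. The pair $(x,u)$ is read as a stacked column vector. The spectral radius of $F$ is $\rho(F)$, and $F$ is \emph{Schur} if $\rho(F)<1$. The smallest eigenvalue of a symmetric matrix $M$ is $\lambda_{\min}(M)$.

The support of a probability measure $\mu$ is $\supp\mu$, and $\delta_\theta$ is the Dirac measure at $\theta$. Convergence of measures means weak convergence. The plant, states, inputs and noise are set in boldface when they are random. For a positive random sequence $r_k$, the symbol $o(r_k)$ denotes a random sequence whose ratio to $r_k$ tends to zero almost surely (a.s.) \emph{as $k\to\infty$}, on the event under consideration.

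\section{Problem Statement}\label{s:problem}
We first describe the system and the cost, then the controllers under study, and then the regulator with which they are compared.

\subsection{Class of systems and costs}
Consider the system
\begin{align}
\bx_{k+1}=\bA\bx_k+\bB\bu_k+\bv_k=\bth\bz_k+\bv_k,\label{eq:sys}
\end{align}
with state $\bx_k\in\R^n$, input $\bu_k\in\R^m$, $\bz_k:=(\bx_k,\bu_k)$ and a given initial state $x_0$. The plant $\bth=[\bA~\bB]$ is constant in time and is not observed. Its law, the \emph{prior} $\pi$, is a Borel probability measure on a set $\Theta\subset\R^{n\times(n+m)}$. The noise vectors $\bv_k$ are independent and identically distributed (i.i.d.), independent of $\bth$, with zero mean and covariance $\Sigma$. Their law is known.

A \emph{strategy} is a sequence $h=(h_0,h_1,\dots)$ of Borel maps, applied as $\bu_k=h_k(\bx_0,\dots,\bx_k)$. Let
\begin{align*}
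\ell(x,u):=|x|_Q^2+|u|_R^2,\qquad Q\succ0,\quad R\succ0,
\end{align*}
and let $\gamma\in(0,1)$ be the discount factor. We denote by $J_\gamma(x,h,\theta)$ the expectation of $\sum_{k\geq0}\gamma^k\ell(\bz_k)$ when $h$ is applied to the fixed plant $\theta$ from the initial state $x$. The dual control problem is
\begin{align}
\min_h\int J_\gamma(x_0,h,\theta)\,\td\pi(\theta).\label{eq:dual}
\end{align}

\subsection{Optimal and near-optimal controls}
Fix a strategy. Let $\mc G_k$ be the $\sigma$-algebra generated by $\bx_0,\dots,\bx_k$ and let $\E_k:=\E[\,\cdot\,|\mc G_k]$. The \emph{posterior} $\pi_k$ is the conditional law of $\bth$ given $\mc G_k$. We set
\begin{align*}
r_k:=1+|\bx_k|,\qquad \mc J_k:=\E_k\sum_{j\geq0}\gamma^j\ell(\bz_{k+j}).
\end{align*}
Problem \eqref{eq:dual} can rarely be solved exactly. Like \cite{moldenhauer}, we therefore allow a state-dependent cost gap. Throughout, $\eta:\R^n\to\R_{\geq0}$ is measurable and locally bounded, and $\eta(x)/|x|^2\to0$ as $|x|\to\infty$. Any constant qualifies.

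\begin{defn}\label{defn:eta}
A strategy is \emph{$\eta$-optimal} if, for every $k\in\Z_{\geq0}$ and every strategy $h'$,
\begin{align}
\mc J_k\leq\int J_\gamma(\bx_k,h',\theta)\,\td\pi_k(\theta)+\eta(\bx_k)\quad\text{a.s.}\label{eq:eta}
\end{align}
It is \emph{optimal} if this holds with $\eta=0$.
\ediamond\end{defn}

Every minimizer of \eqref{eq:dual} with finite cost is optimal in this sense. Otherwise, its cost could be lowered by starting $h'$ at time $k$ on the $\mc G_k$-measurable event where \eqref{eq:eta} fails.

A minimizer exists, for instance, if $\Theta$ is compact and the noise has a positive continuous density. Indeed, \eqref{eq:dual} is a Markov decision problem with state $(\bx_k,\pi_k)$ \citep{rieder}. Its transitions are then weakly continuous by Bayes' formula, and its stage cost is continuous, nonnegative and bounded below by $|u|_R^2$. Such a problem has a stationary optimal policy \cite[Theorem 2]{feinberg}. Our proofs use only \eqref{eq:eta}.

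\subsection{The regulator of a known plant}
For a stabilizable $\theta=[A~B]$ and $\gamma\in(0,1]$, let $P=P_\gamma(\theta)\succ0$ solve the discounted Riccati equation
\begin{align*}
P&=Q+\gamma A^\top PA-\gamma^2A^\top PBS^{-1}B^\top PA,\\
S&=S_\gamma(\theta):=R+\gamma B^\top PB.
\end{align*}
The optimal gain and its closed-loop matrix are
\begin{align*}
K_\gamma(\theta):=-\gamma S^{-1}B^\top PA,\qquad F_\gamma(\theta):=A+BK_\gamma(\theta).
\end{align*}
These matrices are unique and continuous in $(\gamma,\theta)$ \citep{lancaster}. They satisfy
\begin{align}
\ell(x,u)+\gamma|Ax+Bu|_P^2=|x|_P^2+|u-Kx|_S^2.\label{eq:square}
\end{align}
For $\gamma<1$, the optimal cost of the known plant is
\begin{align}
V_\gamma(x,\theta)=|x|_P^2+\frac{\gamma}{1-\gamma}\tr(P\Sigma).\label{eq:V}
\end{align}
The matrix $\sqrt\gamma F_\gamma(\theta)$ is Schur, but $F_\gamma(\theta)$ need not be, see \cite{debrusse}. We write $\bP,\mathbf S,\bK,\bF$ for the values of $P_\gamma,S_\gamma,K_\gamma,F_\gamma$ at the true plant $\bth$.

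\section{Global recurrence and self-tuning}\label{s:main}
This section states the results for $\eta$-optimal and optimal strategies. The assumptions concern only the plant set and the noise.

\subsection{Assumptions}
\begin{assum}\label{as:plant}
The set $\Theta$ is compact, and $(A,B)$ is stabilizable for every $[A~B]\in\Theta$.
\ediamond\end{assum}

\begin{assum}\label{as:noise}
We have $\E|\bv_0|^4<\infty$, and the support of the law of $\bv_0$ is $\R^n$.
\ediamond\end{assum}

The plants need not be controllable or share a stabilizing gain, and the prior may be discrete or singular. Assumption \ref{as:noise} holds for nondegenerate Gaussian noise and implies $\Sigma\succ0$.

Assumption \ref{as:plant} alone gives a one-sided form of cost-controllability. By the value function argument of \cite{postoyan} and \cite{moldenhauer}, this gives mean-square boundedness for $\gamma$ near one.

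\begin{prop}\label{prop:cc}
Let Assumption \ref{as:plant} hold.
\begin{enumerate}[label=(\roman*)]
\item There are a strategy $h^\circ$ and $c_1,c_2>0$ such that, for all $\gamma\in(0,1)$, $x\in\R^n$ and $\theta\in\Theta$,
\begin{align}
J_\gamma(x,h^\circ,\theta)\leq c_1|x|^2+\frac{c_2}{1-\gamma}.\label{eq:cc}
\end{align}
\item There is $\gamma^\star\in(0,1)$, depending only on $\Theta,Q,R$, such that for $\gamma\in(\gamma^\star,1)$ all matrices $F_\gamma(\theta)$, $\theta\in\Theta$, are Schur, and $\sup_k\E|\bz_k|^2<\infty$ under every $\eta$-optimal strategy.\ediamond
\end{enumerate}
\end{prop}

The next example shows the two difficulties that remain.

\begin{exmp}\label{ex:scalar}
Let $x^+=x/2+bu+v$ with unknown $b$. At the state $x$ and the posterior $\delta_\theta$, the optimal value is \eqref{eq:V}. For two different values of $|b|$, these values differ by a term of order $(1-\gamma)^{-1}$, so the two-sided cost-controllability condition of \cite{moldenhauer} fails. Furthermore, if the prior of $b$ is symmetric, the certainty-equivalent input is $u=0$. Under this input all plants behave identically and the posterior never changes.
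\ediamond\end{exmp}

\subsection{Main result}
We begin with the lemma that expresses the scaling argument. Let $L:=(m+1)(n+1)-1$ and
\begin{align*}
g_k:=|\bu_k-\bK\bx_k|^2_{\mathbf S},\qquad D_k:=\E_k\sum_{j\geq L}\gamma^jg_{k+j}.
\end{align*}
By \eqref{eq:square}, $D_k$ is the expected loss, from time $k+L$ on, relative to a controller that knows the plant. It is a priori of order $r_k^2$. The lemma says that it is of smaller order at large states.

\begin{lem}\label{lem:key}
Let Assumptions \ref{as:plant} and \ref{as:noise} hold, let $\gamma\in(0,1)$ and consider an $\eta$-optimal strategy. Then, with probability one,
\begin{align*}
\sup_{k\geq0}\,(D_k-\varepsilon r_k^2)<\infty\qquad\forall\varepsilon>0.
\end{align*}
\ediamond\end{lem}

The main theorem does not require $\gamma$ to be close to one.

\begin{thm}\label{thm:main}
Let Assumptions \ref{as:plant} and \ref{as:noise} hold. For every prior on $\Theta$, every $x_0\in\R^n$, every $\gamma\in(0,1)$ and every $\eta$-optimal strategy, the following holds with probability one.
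\begin{enumerate}[label=(\roman*)]
\item \emph{Recurrence:} If $\rho(\bF)<1$, then $\bx_k$ visits every nonempty open subset of $\R^n$ infinitely often.
\item \emph{Learning:} If $\rho(\bF)<1$ and $\det\bA\neq0$, then $\pi_k\to\delta_{\bth}$,
\begin{align}
|\bu_k-\bK\bx_k|_R\leq\sqrt{\eta(\bx_k)}+o(r_k),\label{eq:tuning}
\end{align}
and $\sup_{T\geq1}T^{-1}\sum_{k<T}\ell(\bz_k)<\infty$.
\item \emph{Divergence:} If $\rho(\bF)>1$ and $\det\bA\neq0$, then $|\bx_k|\to\infty$.\ediamond
\end{enumerate}
\end{thm}

For optimal strategies we obtain the exact average cost, including in the case $\rho(\bF)=1$. Let $\bx^*_{k+1}=\bF\bx^*_k+\bv_k$ with $\bx_0^*=x_0$. This is the solution produced, for the same noise, by a controller that knows the plant.

\begin{thm}\label{thm:cost}
In the setting of Theorem \ref{thm:main}, let the strategy be optimal. The following holds a.s.\ on the event $\det\bA\neq0$. If $\rho(\bF)<1$, then $T^{-1}\sum_{k<T}|\bx_k-\bx_k^*|^2\to0$ and
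\begin{align}
\lim_{T\to\infty}\frac1T\sum_{k<T}\ell(\bz_k)=\tr\big((Q+\bK^\top R\bK)\mathbf X\big),\label{eq:avg}
\end{align}
where $\mathbf X=\bF\mathbf X\bF^\top+\Sigma$. If $\rho(\bF)\geq1$, then the limit on the left of \eqref{eq:avg} is infinite.
\ediamond\end{thm}

Probabilities refer to the joint law of plant and noise. The conclusions therefore hold for $\pi$-almost every plant, and in particular for each plant of positive prior mass. The condition $\det\bA\neq0$ holds a.s.\ if $\bA$ has a density. For such a prior and any $\gamma\in(\gamma^\star,1)$, every optimal dual controller is thus mean-square bounded, globally recurrent and self-tuning, and it identifies the plant. By continuity of $K_\gamma$, the cost \eqref{eq:avg} tends as $\gamma\to1$ to $\tr(P_1(\bth)\Sigma)$, the optimal average cost of the known plant.

\section{Incomplete learning}\label{s:incomplete}
We now show that learning can fail completely without full support or without invertibility. Let $\mathbf s=\pm1$ be an unknown sign with equal prior probabilities, let $b>0$ be known, and take $Q=I$, $R=1$ and $x_0=0$. Consider the following systems.
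\begin{enumerate}[label=(\alph*)]
\item $x^+=x/2+\mathbf s bu+v$, where $v$ has the density $\cos^2(\pi v/2)$ on $[-1,1]$. (Here $\pi$ is the circle constant.)
\item $x_1^+=x_2+\mathbf s bu+v_1$ and $x_2^+=v_2$, where $(v_1,v_2)$ is standard Gaussian.
\end{enumerate}
System (a) meets all hypotheses of Theorem \ref{thm:main}(ii) except full support. System (b) meets all except invertibility.

\begin{prop}\label{prop:ex}
For every $\gamma\in(0,1)$ and all sufficiently small $b>0$, the unique optimal input of (a) and of (b) is $\bu_k=0$ a.s.\ for all $k$. The posterior then equals the prior at all times, although $\bK$ is nonzero and changes sign with $\mathbf s$.
\ediamond\end{prop}

If the noise in (a) is replaced by Gaussian noise of any positive variance, then Theorem \ref{thm:main} shows that $\mathbf s$ is learned a.s., however small $b$ and $\gamma$ are.

\section{Conclusion}\label{s:conclusion}
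Consider a compact set of stabilizable linear plants with invertible state matrices, driven by noise satisfying Assumption \ref{as:noise}. Almost surely, the discounted LQ dual controller has finite average cost exactly when the discounted regulator of the true plant is stabilizing. In that case it identifies the plant and attains the average cost of this regulator. The proof relies on rare large states and gives no rate. Rates, unbounded priors, nonlinear plants, and robustness to perturbations that the Bayesian model does not describe remain open.

\appendix
\section{Proof of Proposition \ref{prop:cc}}\label{app:cc}
In the appendices, $C$ denotes deterministic constants that may change from line to line. They may depend on the fixed data and parameters, but not on the time $k$, the state or the plant. Finite random constants that do not depend on $k$ are denoted by $\bC$.

For fixed $\beta\in(0,1]$, identity \eqref{eq:square} gives $\beta F_\beta^\top P_\beta F_\beta\preceq P_\beta-Q$. Since $Q\preceq P_\beta\preceq CI$ on $\Theta$, there is $\kappa\in(0,1)$ with
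\begin{align}
\beta^j|F_\beta(\theta)^j|^2\leq C\kappa^j\qquad\forall\theta\in\Theta,~j\in\Z_{\geq0}.\label{eq:decay}
\end{align}

\noindent\underline{Part 1: Exciting inputs.}
For $\xi\in\R^n$ and $a=(a_0,\dots,a_{L-1})\in\R^{mL}$, define the noise-free states $y_j=y_j(\theta,\xi,a)$ by
\begin{align*}
y_0=\xi,\qquad y_{j+1}=\theta(y_j,a_j),\quad j<L.
\end{align*}
We call $a$ \emph{exciting} if the $L-n=m(n+1)$ vectors $(a_j,\dots,a_{j+n})$, $0\leq j<L-n$, span $\R^{m(n+1)}$. For example, let $a_{i(n+1)-1}$ be the $i$th unit vector for $i=1,\dots,m$, and let all other $a_j$ be zero. Then these vectors are the standard basis. Their determinant is thus a nonzero polynomial in $a$, and the exciting sequences form an open dense set.

\begin{lem}\label{lem:ident}
Let $a$ be exciting, $\theta,\theta'\in\Theta$, $\beta\in(0,1]$ and $y_j=y_j(\theta,\xi,a)$. Suppose that $\theta'(y_j,a_j)=y_{j+1}$ for all $j<L$. Then the gains $K_\beta(\theta')$ and $K_\beta(\theta)$ generate the same states and inputs for the noise-free plant $\theta$ started at $y_L$.
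\ediamond\end{lem}
\begin{pf}
Let $\theta=[A~B]$ and $\theta'=[A'~B']$. Let $\mc Y$ be the smallest $A$-invariant subspace containing $\xi$ and the range of $B$. It contains every $y_j$. We claim that the vectors $(y_j,a_j)$, $j<L$, span $\mc Y\times\R^m$.

Suppose that $p^\top y_j+q^\top a_j=0$ for all $j<L$. Let $\chi_0,\dots,\chi_n$, with $\chi_n=1$, be the coefficients of the characteristic polynomial of $A$. For $j<L-n$, the Cayley--Hamilton theorem gives
\begin{align*}
0&=\sum_{i=0}^n\chi_i(p^\top y_{j+i}+q^\top a_{j+i})=\sum_{l=0}^nd_l^\top a_{j+l},\\
d_l^\top&:=\chi_lq^\top+\sum_{i=l+1}^n\chi_i\,p^\top A^{i-1-l}B.
\end{align*}
Since $a$ is exciting, every $d_l$ is zero. Taking $l=n,n-1,\dots,0$ in turn gives $q=0$ and $p^\top A^iB=0$ for $i<n$. Then $p^\top A^j\xi=p^\top y_j=0$ for $j<n$. Hence $p\perp\mc Y$, which proves the claim.

It follows that $B'=B$ and that $A'=A$ on $\mc Y$. The noise-free LQ problems of the two plants thus coincide for initial states in $\mc Y$. Their optimal inputs are unique, so $K_\beta(\theta')=K_\beta(\theta)$ on $\mc Y$. Every motion started at $y_L$ stays in $\mc Y$.
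\mbox{}\hfill$\Box$
\end{pf}

\noindent\underline{Part 2: Probes.}
Let $a$ be exciting, $\beta\in(0,1]$ and $N\in\Z_{\geq0}$. An \emph{$(a,\beta,N)$-probe} from the state $x$ is the following rule, where $r:=1+|x|$.
\begin{enumerate}
\item Apply the inputs $ra_0,\dots,ra_{L-1}$.
\item Let $\hat\theta$ be a Borel selection of the minimizers of $\sum_{j<L}|x_{j+1}-\theta'(x_j,u_j)|^2$ over $\theta'\in\Theta$.
\item Apply the gain $K_\beta(\hat\theta)$ for $N$ steps.
\end{enumerate}
The associated \emph{ideal motion} $(y_j,a_j)$ is given by $y_j(\theta,x/r,a)$ for $j\leq L$, and is continued without noise by $a_j:=K_\beta(\theta)y_j$ for $j\geq L$.

\begin{lem}\label{lem:probe}
For every $(a,\beta,N)$ and $\varepsilon>0$ there is $C$ with the following property. For all $\theta\in\Theta$, $x\in\R^n$ and noise values $w=(v_0,\dots,v_{L+N-1})$,
\begin{align*}
\max_{j\leq L+N}|x_j-ry_j|+\max_{j<L+N}|u_j-ra_j|\leq\varepsilon r+C|w|.
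\end{align*}
\ediamond\end{lem}
\begin{pf}
Divide states, inputs and noise by $r$, and keep their names. This does not change the set of minimizers in the second step. The initial state $\xi$ now satisfies $|\xi|\leq1$, and we must bound the error by $\varepsilon+C|w|$. Plants and gains are bounded, so the error is always at most $C(1+|w|)$. It therefore suffices to find $\delta>0$ such that the error is at most $\varepsilon$ when $|w|\leq\delta$.

If there is no such $\delta$, there are counterexamples with $w^i\to0$, $\theta^i\to\theta$, $\xi^i\to\xi$ and $\hat\theta^i\to\theta'$. The residual of $\hat\theta^i$ is at most that of $\theta^i$, which tends to zero. Thus $\theta'$ satisfies the hypothesis of Lemma \ref{lem:ident}. By that lemma and continuity of $K_\beta$, the actual and the ideal motions have the same limit. This is a contradiction.
\mbox{}\hfill$\Box$
\end{pf}

\noindent\underline{Part 3: Proof of (i).}
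Fix an exciting $a$ and take $\beta=1$. By \eqref{eq:decay}, there is $N$ such that every ideal motion satisfies $|y_{L+N}|\leq1/8$. Let $h^\circ$ repeat $(a,1,N)$-probes forever, each starting from the state left by the previous one. By Lemma \ref{lem:probe} with $\varepsilon=1/8$, the states $x$ and $x'$ at the start and at the end of a probe satisfy
\begin{align*}
|x'|\leq(1+|x|)/4+C|w|.
\end{align*}
States and inputs in between are bounded by $C(1+|x|+|w|)$. By Minkowski's inequality, the root mean square of the state after $i$ probes from $x$ is at most $4^{-i}|x|+C(1+\sqrt{\tr\Sigma})$. Summing the stage costs gives \eqref{eq:cc}. The construction does not involve $\gamma$, and $c_1$ depends only on $\Theta,Q,R$.

\noindent\underline{Part 4: Proof of (ii).}
Letting $|x|\to\infty$ in $V_\gamma(x,\theta)\leq J_\gamma(x,h^\circ,\theta)$ gives $Q\preceq P_\gamma\preceq c_1I$. Set $\gamma^\star:=1-\lambda_{\min}(Q)/(c_1+1)$. Then $\gamma F_\gamma^\top P_\gamma F_\gamma\preceq P_\gamma-Q\preceq\gamma^\star P_\gamma$, so $F_\gamma$ is Schur for $\gamma>\gamma^\star$.

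By \eqref{eq:eta} and \eqref{eq:cc}, $\mc J_k\leq(c_1+1)|\bx_k|^2+C$. Hence
\begin{align*}
\gamma\E_k\mc J_{k+1}=\mc J_k-\ell(\bz_k)\leq\gamma^\star\mc J_k+C.
\end{align*}
For $\gamma>\gamma^\star$, the sequence $\E\mc J_k$ is therefore bounded, and so is $\E\ell(\bz_k)\leq\E\mc J_k$.

\section{Proof of Lemma \ref{lem:key}}\label{app:key}
From now on $\gamma\in(0,1)$ is arbitrary and fixed, and we omit it from $P,K,F$. Let $\mc F_k\supseteq\mc G_k$ be generated by $\bth,\bv_0,\dots,\bv_{k-1}$.

\noindent\underline{Part 1: Preliminaries.}
By \eqref{eq:eta} and \eqref{eq:cc}, $\ell(\bz_k)\leq\mc J_k\leq Cr_k^2$. Consequently, for each fixed $j$,
\begin{align}
|\bz_k|\leq Cr_k,\quad r_{k+1}\leq Cr_k+|\bv_k|,\quad\E_kr_{k+j}^4\leq Cr_k^4.\label{eq:growth}
\end{align}
As $\bv_k$ is independent of $\mc F_k$, identity \eqref{eq:square} gives
\begin{align*}
\ell(\bz_k)+\gamma\E\big[|\bx_{k+1}|_\bP^2\big|\mc F_k\big]=|\bx_k|_\bP^2+g_k+\gamma\tr(\bP\Sigma).
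\end{align*}
Moreover, $\gamma^j\E_k|\bx_{k+j}|^2\to0$ as $j\to\infty$, because $\mc J_k$ is finite. Telescoping from time $k$ and from time $k+L$ yields, respectively,
\begin{align}
\mc J_k&\geq\E_kV_\gamma(\bx_k,\bth)+\E_kg_k,\label{eq:low0}\\
\mc J_k&\geq\E_k\Big[\sum_{j<L}\gamma^j\ell(\bz_{k+j})+\gamma^L|\bx_{k+L}|_\bP^2\Big]+D_k.\label{eq:lowL}
\end{align}

\noindent\underline{Part 2: Upper bound by probing.}
With $y_j=y_j(\theta,\xi,a)$, define
\begin{align*}
\varphi(\theta,\xi,a)&:=\sum_{j<L}\gamma^j\ell(y_j,a_j)+\gamma^L|y_L|^2_{P(\theta)},\\
\Phi_\mu(\xi,a)&:=\int\varphi(\theta,\xi,a)\,\td\mu(\theta).
\end{align*}
This is the noise-free cost of applying $a$ if the plant is disclosed after $L$ steps. It is a quadratic form in $(\xi,a)$, strictly convex in $a$, and its coefficients are continuous in the probability measure $\mu$. We claim that for every exciting $a$ and $\varepsilon>0$ there is $C$ such that, a.s.\ for all $k$,
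\begin{align}
\mc J_k\leq r_k^2\big(\Phi_{\pi_k}(\bx_k/r_k,a)+\varepsilon\big)+C.\label{eq:up}
\end{align}

Let $h'$ be an $(a,\gamma,N)$-probe followed by $h^\circ$. By \eqref{eq:cc}, $J_\gamma(x,h',\theta)$ is at most a constant plus the expectation of
\begin{align}
\sum_{j<L+N}\gamma^j\ell(x_j,u_j)+c_1\gamma^{L+N}|x_{L+N}|^2.\label{eq:form}
\end{align}
On the ideal motion, the sum in \eqref{eq:form} is at most $\varphi(\theta,x/r,a)$, by \eqref{eq:square}. By \eqref{eq:decay}, we can fix $N$ so that the last term is at most $\varepsilon/3$ on every ideal motion. Now apply Lemma \ref{lem:probe} with a sufficiently small parameter, and Young's inequality to the terms $r|w|$. On the actual motion, the quadratic form \eqref{eq:form} is then at most
\begin{align*}
r^2\big(\varphi(\theta,x/r,a)+2\varepsilon/3\big)+C|w|^2.
\end{align*}
Since $\eta(x)\leq\varepsilon r^2/3+C$, inequality \eqref{eq:eta} gives \eqref{eq:up}.

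\noindent\underline{Part 3: Martingale estimates.}
Let $\pi_\infty$ be the conditional law of $\bth$ given all states. Martingale convergence, applied to a countable dense set of continuous functions on $\Theta$, gives $\pi_k\to\pi_\infty$ a.s. Also $\bth\in\supp\pi_\infty$ a.s., because $\P[\bth\in O,\ \pi_\infty(O)=0]=0$ for every set $O$ of a countable base.

For $k\leq\infty$, let $\bar\theta_k,\bar K_k,\bar P_k$ be the means of $\theta,K(\theta),P(\theta)$ under $\pi_k$, and let
\begin{align*}
\Gamma_k&:=\int(\theta-\bar\theta_k)^\top(\theta-\bar\theta_k)\,\td\pi_k(\theta),\\
\Lambda_k&:=\int(K(\theta)-\bar K_k)^\top(K(\theta)-\bar K_k)\,\td\pi_k(\theta).
\end{align*}
Let $W_k$ be any of $\bar\theta_k,\bar P_k,\Gamma_k,\Lambda_k$. It is a polynomial function of bounded martingales, whose squared increments have summable expectations. For each fixed $j$ we thus have $\sum_k\E|W_{k+j}-W_k|^2<\infty$, and so
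\begin{align}
\E_k|W_{k+j}-W_k|^2\to0\quad\text{a.s.}\label{eq:slow}
\end{align}

Write $\bar z_{k,j}=(\bar x_{k,j},\bar u_{k,j}):=\E_k\bz_{k+j}$. We have $\bar x_{k,j+1}=\E_k[\bar\theta_{k+j}\bz_{k+j}]$. By \eqref{eq:growth}, \eqref{eq:slow} and the Cauchy--Schwarz inequality,
\begin{align}
\bar x_{k,j+1}=\bar\theta_k\bar z_{k,j}+o(r_k).\label{eq:mean}
\end{align}
Let $(W,\zeta)$ be one of the pairs $(\bar P,\bx)$, $(\Lambda,\bx)$, $(\Gamma,\bz)$. Jensen's inequality and the same three facts give
\begin{align}
\begin{split}
|\E_k\zeta_{k+j}|^2_{W_k}&\leq\E_k|\zeta_{k+j}|^2_{W_k}\\
&=\E_k|\zeta_{k+j}|^2_{W_{k+j}}+o(r_k^2).
\end{split}\label{eq:freeze}
\end{align}

Next we bound $s_k^2:=|\bz_k|^2_{\Gamma_k}$, the posterior variance of $\bth\bz_k$. The innovation
\begin{align*}
\nu_k:=\bx_{k+1}-\bar\theta_k\bz_k=(\bth-\bar\theta_k)\bz_k+\bv_k
\end{align*}
is $\mc G_{k+1}$-measurable, and $\E_k|\nu_k|^2\leq Cr_k^2$. Conditioning on $\mc G_{k+1}$ gives
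\begin{align*}
s_k^2=\E_k\big[\nu_k^\top(\bth-\bar\theta_k)\bz_k\big]=\E_k\big[\nu_k^\top(\bar\theta_{k+1}-\bar\theta_k)\bz_k\big].
\end{align*}
By the Cauchy--Schwarz inequality, $(s_k/r_k)^4\leq C\E_k|\bar\theta_{k+1}-\bar\theta_k|^2$. Hence $\sum_k\E(s_k/r_k)^4<\infty$, and $\E_k(s_{k+j}/r_{k+j})^4\to0$ a.s. Together with \eqref{eq:growth}, this gives $\E_ks_{k+j}^2=o(r_k^2)$. By \eqref{eq:freeze},
\begin{align}
|\bar z_{k,j}|^2_{\Gamma_k}=o(r_k^2)\qquad\forall j\in\Z_{\geq0}.\label{eq:nosurprise}
\end{align}

\noindent\underline{Part 4: Limits along large states.}
We call a unit vector $\xi$ a \emph{far direction} of a sample path if there are times $k_i\to\infty$ with $r_{k_i}\to\infty$ and $\bx_{k_i}/r_{k_i}\to\xi$. Let $a^*(\xi)$ be the unique minimizer of $\Phi_{\pi_\infty}(\xi,\cdot)$. It is linear in $\xi$.

\begin{lem}\label{lem:far}
With probability one, the following holds for every far direction $\xi$ and every corresponding sequence $k_i$.
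\begin{enumerate}[label=(\alph*)]
\item The states $y_j=y_j(\theta,\xi,a^*(\xi))$, $j\leq L$, are the same for all $\theta\in\supp\pi_\infty$.
\item $D_{k_i}/r_{k_i}^2\to0$.
\item $\Lambda_\infty y_L=0$.\ediamond
\end{enumerate}
\end{lem}
\begin{pf}
Fix a sample path on which the statements of Parts 1 and 3 hold, and on which \eqref{eq:up} holds for all rational exciting $a$ and rational $\varepsilon>0$. It suffices to prove the claims along a further subsequence of any subsequence of $k_i$. By \eqref{eq:growth}, we may thus assume that $\bar z_{k,j}/r_k$ has a limit $(y_j,a_j)$ along $k=k_i$, for each $j\leq L$. Note that $y_0=\xi$. All limits below are taken along $k_i$.

By \eqref{eq:mean} and \eqref{eq:nosurprise}, $y_{j+1}=\bar\theta_\infty(y_j,a_j)$ and $|(y_j,a_j)|_{\Gamma_\infty}=0$ for $j<L$. Hence $y_{j+1}=\theta(y_j,a_j)$ for $\pi_\infty$-almost every $\theta$, and by continuity for every $\theta\in\supp\pi_\infty$. With $a:=(a_0,\dots,a_{L-1})$, this means that $y_j=y_j(\theta,\xi,a)$ on the support.

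In \eqref{eq:lowL}, we may replace $\bP$ by $\bar P_{k+L}$ by conditioning on $\mc G_{k+L}$. Jensen's inequality and \eqref{eq:freeze} then give
\begin{align*}
\liminf\frac{\mc J_k-D_k}{r_k^2}&\geq\sum_{j<L}\gamma^j\ell(y_j,a_j)+\gamma^L|y_L|^2_{\bar P_\infty}\\
&=\Phi_{\pi_\infty}(\xi,a).
\end{align*}
The rational exciting sequences are dense, so \eqref{eq:up} gives
\begin{align*}
\limsup\frac{\mc J_k}{r_k^2}\leq\min_{a'}\Phi_{\pi_\infty}(\xi,a').
\end{align*}
Since $D_k\geq0$, these two bounds force $a=a^*(\xi)$ and $D_k/r_k^2\to0$. This proves (a) and (b).

Finally, $\bu_{k+L}$ and $\bx_{k+L}$ are $\mc G_{k+L}$-measurable, and a mean square error is at least the variance. Therefore
\begin{align*}
D_k&\geq\gamma^L\lambda_{\min}(R)\,\E_k|\bx_{k+L}|^2_{\Lambda_{k+L}}\\
&\geq\gamma^L\lambda_{\min}(R)\,|\bar x_{k,L}|^2_{\Lambda_k}-o(r_k^2),
\end{align*}
where the second step uses \eqref{eq:freeze}. Dividing by $r_k^2$ and using (b) gives (c).
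\mbox{}\hfill$\Box$
\end{pf}

\noindent\underline{Part 5: Conclusion.}
Suppose that $D_{k_i}-\varepsilon r_{k_i}^2\to\infty$ for some $\varepsilon>0$. Since $D_k\leq\mc J_k\leq Cr_k^2$, we have $r_{k_i}\to\infty$, and hence $k_i\to\infty$. A subsequence defines a far direction, which contradicts Lemma \ref{lem:far}(b). This proves Lemma \ref{lem:key}.

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
\noindent\underline{Part 1: Setup.}
Let $\mc R$ be the event $\liminf_k|\bx_k|<\infty$. We first show that, a.s.\ on $\mc R$, every nonempty open set is visited infinitely often.

Fix an open ball $O$ and an integer $b$. If $r_k\leq b$, then $|\bth\bz_k|\leq Cb$, so
\begin{align*}
\P[\bx_{k+1}\in O|\mc F_k]\geq\inf_{|y|\leq Cb}\P[y+\bv_0\in O].
\end{align*}
The function under the infimum is lower semicontinuous, and positive by Assumption \ref{as:noise}. The infimum is therefore positive. The claim follows from the conditional Borel--Cantelli lemma, applied to all $b$ and to a countable base of balls. In particular, a.s.\ on $\mc R$, every unit vector is a far direction.

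\noindent\underline{Part 2: Proof of (i).}
By \eqref{eq:growth}, there is a constant $c_0$ with $|\bx_{k+L}|\leq c_0(r_k+\sum_{j<L}|\bv_{k+j}|)$. Let
\begin{align*}
\Theta_N:=\{\theta\in\Theta~|~c_0|F(\theta)^N|\leq1/4\}.
\end{align*}
Every plant with $\rho(F(\theta))<1$ lies in some $\Theta_N$. It thus suffices to show, for fixed $N\geq1$, that $\mc R$ occurs a.s.\ on $\{\bth\in\Theta_N\}$. Write the system as
\begin{align}
\bx_{k+1}=\bF\bx_k+e_k+\bv_k,\qquad e_k:=\bB(\bu_k-\bK\bx_k),\label{eq:pert}
\end{align}
and note that $|e_k|\leq C\sqrt{g_k}$. With $M:=L+N$, we obtain on $\{\bth\in\Theta_N\}$
\begin{align*}
r_{k+M}\leq\frac{r_k}4+C\Big(1+\sum_{j<M}|\bv_{k+j}|+\sum_{j=L}^{M-1}\sqrt{g_{k+j}}\Big).
\end{align*}
Let $p_k:=\pi_k(\Theta_N)$ and $U_k:=p_kr_k$. Multiplying by the indicator of $\{\bth\in\Theta_N\}$ and applying $\E_k$ gives
\begin{align*}
\E_kU_{k+M}\leq U_k/4+C\big(1+\sqrt{D_k}\big).
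\end{align*}
The martingale $p_k$ converges to $\pi_\infty(\Theta_N)$, which is positive a.s.\ on $\{\bth\in\Theta_N\}$. By Lemma \ref{lem:key}, a.s.\ on this event there is therefore an integer $b$ such that
\begin{align}
\E_kU_{k+M}\leq U_k/2+b\label{eq:drift}
\end{align}
for all $k$.

As $b$ is random, we localize. Fix integers $b$ and $k_0$. Let $\tau$ be the first $i\geq0$ such that, at $k=k_0+iM$, either \eqref{eq:drift} fails or $U_k\leq2b+2$. This is a stopping time for $(\mc G_{k_0+iM})_{i\geq0}$. Before $\tau$ we have $\E_kU_{k+M}\leq U_k-1$. Since $U_k\geq0$, it follows that $\E\tau\leq\E U_{k_0}<\infty$.

Thus, a.s., $\tau$ is finite for all $b$ and $k_0$. If \eqref{eq:drift} never fails for some $b$, then $U_k\leq2b+2$ infinitely often. Since $\lim p_k>0$, the event $\mc R$ occurs. With Part 1, this proves (i).

\noindent\underline{Part 3: The gain is learned.}
In Parts 3 to 5 we work a.s.\ on the event
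\begin{align*}
\mc R':=\mc R\cap\{\det\bA\neq0\},
\end{align*}
with no condition on $\rho(\bF)$. By Part 1, Lemma \ref{lem:far} applies to every unit vector. Since $\bth\in\supp\pi_\infty$, the vector $y_L$ of that lemma is $Y\xi$, where $Y$ is the linear map $\xi\mapsto y_L(\bth,\xi,a^*(\xi))$. We show that $Y$ is injective.

Suppose that $Y\xi=0$ for a unit vector $\xi$, and let $a=a^*(\xi)$. Assume that $y_{j+1}=\dots=y_L=0$, which is true for $j=L-1$. By Lemma \ref{lem:far}(a), these states vanish for every plant in $\supp\pi_\infty$. Changing $a_j$ by $d$ leaves $y_0,\dots,y_j$ unchanged, and adds at most $C|d|^2$ to the cost of the later states. The gradient of $\Phi_{\pi_\infty}$ with respect to $a_j$ is therefore $2\gamma^jRa_j$. As $a$ is a minimizer, $a_j=0$. Then $\bA y_j=y_{j+1}=0$, so $y_j=0$. By backward induction $\xi=y_0=0$, a contradiction.

Hence $Y$ is invertible, and Lemma \ref{lem:far}(c) gives $\Lambda_\infty=0$. The continuous function $K$ is therefore constant on $\supp\pi_\infty$. Its value there is $\bK$, so
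\begin{align}
\Lambda_k\to0,\qquad\bar K_k\to\bK.\label{eq:gain}
\end{align}

\noindent\underline{Part 4: The gain is used.}
Let $h^{G,N}$ apply a gain $G$ for $N$ steps and then follow $h^\circ$. By \eqref{eq:cc}, $J_\gamma(x,h^{G,N},\theta)$ is at most
\begin{align*}
\E\Big[\sum_{j<N}\gamma^j\ell(x_j,Gx_j)+\gamma^N\Big(c_1|x_N|^2+\frac{c_2}{1-\gamma}\Big)\Big],
\end{align*}
where $x_j$ is the solution from $x$ for the plant $\theta$. This is a quadratic function of $x$ whose coefficients are polynomials in $(\theta,G)$. For $G=K(\theta)$, the sum contributes at most $V_\gamma(x,\theta)$, and \eqref{eq:decay} gives
\begin{align*}
\gamma^N\E|x_N|^2\leq C\kappa^N|x|^2+C\sum_{j<N}\gamma^{N-j}\kappa^j,
\end{align*}
with $C$ independent of $N$. So there are $\varepsilon_N\to0$ and constants $C_N$ such that, for $|G|\leq1+\max_\Theta|K|$,
\begin{align*}
&J_\gamma(x,h^{G,N},\theta)-V_\gamma(x,\theta)\\
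&\qquad\leq\big(\varepsilon_N+C_N|G-K(\theta)|\big)(1+|x|)^2.
\end{align*}
Insert this in \eqref{eq:eta} for all such rational $G$, and let $G\to\bar K_k$. With Jensen's inequality and \eqref{eq:low0}, we find
\begin{align*}
|\bu_k-\bar K_k\bx_k|_R^2&\leq\E_kg_k\\
&\leq\eta(\bx_k)+\big(\varepsilon_N+C_N\sqrt{\tr\Lambda_k}\big)r_k^2.
\end{align*}
As $N$ is arbitrary, \eqref{eq:gain} shows that \eqref{eq:tuning} holds on $\mc R'$. In particular, for every $\varepsilon>0$ there is $\bC$ with
\begin{align}
|\bu_k-\bK\bx_k|+|e_k|\leq\varepsilon|\bx_k|+\bC\qquad\forall k.\label{eq:small}
\end{align}

\noindent\underline{Part 5: The plant is learned.}
Let $\xi$ be a unit vector and $k_i$ a corresponding sequence of times. By \eqref{eq:small}, $\bz_{k_i}/r_{k_i}\to(\xi,\bK\xi)$. Then \eqref{eq:nosurprise} with $j=0$ gives $|(\xi,\bK\xi)|_{\Gamma_\infty}=0$. So every $\theta=[A~B]\in\supp\pi_\infty$ satisfies $K(\theta)=\bK$ and $A+B\bK=\bF$.

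Both $P(\theta)$ and $\bP$ therefore solve $P=Q+\bK^\top R\bK+\gamma\bF^\top P\bF$. They are equal because $\sqrt\gamma\bF$ is Schur. The formula for the gain now reads
\begin{align*}
\gamma B^\top\bP\bF=-R\bK=\gamma\bB^\top\bP\bF.
\end{align*}
The matrix $\bF$ is invertible, since $\bA=(I+\gamma\bB R^{-1}\bB^\top\bP)\bF$. Hence $B=\bB$ and $A=\bF-B\bK=\bA$. This shows that $\pi_\infty=\delta_{\bth}$ on $\mc R'$.

\noindent\underline{Part 6: Proof of (ii).}
If $\rho(\bF)<1$ and $\det\bA\neq0$, then $\mc R'$ occurs a.s.\ by Part 2. Only the bound on the averages remains to be shown. Choose a norm $\|\cdot\|$ in which $\bF$ is a strict contraction. By \eqref{eq:pert} and \eqref{eq:small}, there is $\lambda<1$ with
\begin{align*}
\|\bx_{k+1}\|\leq\lambda\|\bx_k\|+\bC(1+|\bv_k|).
\end{align*}
Thus $\sum_{k<T}|\bx_k|^2\leq\bC\sum_{k<T}(1+|\bv_k|^2)$. The strong law of large numbers and \eqref{eq:growth} finish the proof of (ii).

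\noindent\underline{Part 7: Proof of (iii).}
Let $Z_k:=\sum_{j\geq0}(1+|\bv_{k+j}|^2)/(j+1)^2$. This variable is independent of $\mc F_k$ and has the finite mean $\E Z_0$. For a rational symmetric matrix $H$, let $\tau_i$ be the first time $k$ with $\bx_k^\top H\bx_k>4^i$. By Markov's inequality,
\begin{align*}
\P[\tau_i<\infty,\ Z_{\tau_i}>2^i]\leq2^{-i}\E Z_0.
\end{align*}
So a.s., for every such $H$, we have $Z_{\tau_i}\leq2^i$ for all large $i$ with $\tau_i<\infty$.

Seeking a contradiction, consider such a sample path in $\mc R'$ with $\rho(\bF)>1$. Choose $\lambda\in(1,\rho(\bF)^2)$ such that no eigenvalue of $\bF$ has modulus $\sqrt\lambda$. Split $\R^n$ into the invariant subspaces on which $\bF/\sqrt\lambda$ expands and contracts, and take the difference of adapted squared norms on them. This gives a symmetric $H$ with a positive eigenvalue and
\begin{align*}
\bF^\top H\bF-\lambda H\succ0.
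\end{align*}
Both properties survive small perturbations, so we take $H$ rational.

Put $q_k:=\bx_k^\top H\bx_k$. By \eqref{eq:pert}, Young's inequality and \eqref{eq:small} with small $\varepsilon$, we have $q_{k+1}\geq\lambda q_k-\bC(1+|\bv_k|^2)$. Iterating gives, with a new constant,
\begin{align*}
q_{k+j}\geq\lambda^j(q_k-\bC Z_k)\qquad\forall k,j\in\Z_{\geq0}.
\end{align*}
By Part 1, all $\tau_i$ are finite. For large $i$ we have $q_{\tau_i}-\bC Z_{\tau_i}\geq4^i-\bC2^i>0$. Then $q_k\to\infty$, which is impossible on $\mc R$. Thus $\mc R$ fails a.s.\ under the hypotheses of (iii), which means that $|\bx_k|\to\infty$.

\section{Proof of Theorem \ref{thm:cost}}
Since $\eta=0$, Part 4 of Appendix \ref{app:main} shows that $\bu_k-\bK\bx_k$ and $e_k$ are $o(r_k)$ on $\mc R'$.

\noindent\underline{Part 1: The case $\rho(\bF)<1$.}
Here $\mc R'$ occurs a.s. Given $\bth$, the process $\bx_k^*$ differs from a stationary ergodic moving average by a geometrically decaying term. The ergodic theorem gives $T^{-1}\sum_{k<T}\bx_k^*(\bx_k^*)^\top\to\mathbf X$.

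The difference $d_k:=\bx_k-\bx_k^*$ satisfies $d_{k+1}=\bF d_k+e_k$. In a norm in which $\bF$ is a strict contraction, there is thus $\lambda<1$ such that, for all large $k$,
\begin{align*}
\|d_{k+1}\|\leq\lambda\|d_k\|+o(1+|\bx_k^*|).
\end{align*}
It follows that $\sum_{k<T}|d_k|^2=o(T)$, and then that $\sum_{k<T}|\bu_k-\bK\bx_k^*|^2=o(T)$. The Cauchy--Schwarz inequality now gives \eqref{eq:avg}.

\noindent\underline{Part 2: The case $\rho(\bF)\geq1$.}
Let $E_T:=\sum_{k<T}r_k^2\geq T$. We must show that $E_T/T\to\infty$. This is clear outside $\mc R$, so we work on $\mc R'$.

The $(\mc F_k)$-martingale $\sum_{k<T}\bth\bz_k\bv_k^\top$ has increments with conditional second moments at most $Cr_k^2$. Since $\sum_kr_k^2/E_{k+1}^2\leq2$, martingale convergence and Kronecker's lemma show that it is $o(E_T)$.

Let $p$ be a nonzero complex row vector with $p\bF=\lambda p$ and $|\lambda|\geq1$. By \eqref{eq:pert}, $|p\bth\bz_k|^2\geq|p\bx_k|^2-o(r_k^2)$. Expanding $|p\bx_{k+1}|^2=|p\bth\bz_k+p\bv_k|^2$ and summing gives
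\begin{align}
|p\bx_T|^2\geq\sum_{k<T}|p\bv_k|^2-o(E_T).\label{eq:energy}
\end{align}
Suppose that $E_T/T$ does not tend to infinity. Then $E_{2T'}\leq\bC T'$ for arbitrarily large $T'$. For each such $T'$, there is $T\in[T',2T')$ with $r_T^2\leq\bC$, and this $T$ satisfies $E_T\leq\bC T$. Along these times, the left side of \eqref{eq:energy} is bounded. The right side grows linearly, because $\Sigma\succ0$. This is a contradiction.

\section{Proof of Proposition \ref{prop:ex}}
Both systems have the form $x^+=Ax+\mathbf sb\,eu+v$, where $A$ is Schur and $e$ is the first unit vector. The formula for the gain shows that $\bK$ is $\mathbf s$ times a nonzero deterministic matrix. It also shows that $0<\bF<1/2$ in (a) and that $\bF$ is nilpotent in (b).

In this proof, $\|\mathbf y\|^2:=\sum_k\gamma^k\E|\mathbf y_k|^2$ for a process $\mathbf y$, and $C$ may depend on $\gamma$ but not on $b$. Consider a strategy with finite cost, and let $\mu_k:=\E_k\mathbf s$. Then $\mu_0=0$ and $|\mu_k|\leq1$.

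\noindent\underline{Part 1: Information gained.}
Let $f$ be the density of the first noise component. Given $\mc G_k$ and $\mathbf s=\pm1$, the first component of $\bx_{k+1}-A\bx_k$ has the density $f_\pm:=f(\cdot\mp b\bu_k)$. The second component in (b) is independent noise. With $p:=(1+\mu_k)/2$, Bayes' formula gives
\begin{align*}
\E_k(\mu_{k+1}-\mu_k)^2&=4p^2(1-p)^2\int\frac{(f_+-f_-)^2}{pf_++(1-p)f_-}\\
&\leq\int\frac{(f_+-f_-)^2}{f_++f_-}\\
&\leq2\int\big(\sqrt{f_+}-\sqrt{f_-}\big)^2\leq Cb^2\bu_k^2.
\end{align*}
Here each fraction is integrated where its denominator is positive. The last step holds because $\sqrt f$ is absolutely continuous with a square-integrable derivative. Martingale increments are orthogonal, so $\E\mu_k^2\leq Cb^2\sum_{j<k}\E\bu_j^2$. Hence $\|\mu\|\leq Cb\|\bu\|$.

\noindent\underline{Part 2: Comparison with the zero input.}
Let $P_0=I+\gamma A^\top P_0A$, and let $\Delta$ be the cost of the strategy minus the cost of the zero input. Telescoping $\gamma^k\E|\bx_k|^2_{P_0}$ gives
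\begin{align*}
\Delta&=(1+\gamma b^2|e|^2_{P_0})\|\bu\|^2\\
&\quad+2\gamma b\sum_{k\geq0}\gamma^k\E\big[\mu_k\bu_k\,e^\top P_0A\bx_k\big]\\
&\geq\|\bu\|^2-Cb\,\|\bu\|\,\|\mu A\bx\|.
\end{align*}
Let $\bx^0$ be the solution for the zero input and the same noise. Since $A$ is Schur, $\|\bx-\bx^0\|\leq Cb\|\bu\|$.

In (a) we have $|A\bx_k^0|\leq1$. In (b), $A\bx_0^0=0$, and for $k\geq1$ the quantity $|A\bx_k^0|$ is the modulus of the second component of $\bv_{k-1}$. This component has unit variance and is independent of $\mu_k$. In both cases, therefore, $\|\mu A\bx^0\|\leq\|\mu\|$. By Part 1, $\|\mu A\bx\|\leq Cb\|\bu\|$, and so
\begin{align*}
\Delta\geq(1-Cb^2)\|\bu\|^2.
\end{align*}
For small $b$, the zero input is thus the unique optimal input. Under it the states do not depend on $\mathbf s$, so the posterior stays equal to the prior.

\end{document}
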